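\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}[2]{\mathbb{D}_{\mathrm{KL}}\left[#1\,\|\,#2\right]}
\newcommand{\xo}{x^{\circ}}
\newcommand{\eo}{e^{\circ}}
\newcommand{\qs}{q^{\star}}
\allowdisplaybreaks

\title{Gauss--Markov Variational Smoothing Is Fourth-Order Accurate\\ in the Noise Scale, Uniformly in Time,\\ for Smooth Detectable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the error of Gaussian variational smoothing in nonlinear state-space models over arbitrarily long horizons. The models have smooth, globally Lipschitz dynamics and sensors, have smooth nondegenerate noise of a common scale $\sigma$ with Gaussian-type tails, and are incrementally detectable. The posterior need not be log-concave. On data from the model, every global maximizer of the evidence lower bound reproduces the exact posterior means, covariances, and smooth local expectations to order $\sigma^4$, with constants independent of the horizon. In general no Gaussian approximation has a better order, and iterated extended and posterior-linearization smoothers have errors of order $\sigma^2$. For small $\sigma$, we prove that a gated version of the recursive entropic smoother, started from a pilot path that we construct, converges for every trust-region radius. Its limiting marginal moments are within $O(e^{-c/\sigma^2})$ of the global optimum in expectation, and three undamped sweeps already attain order $\sigma^4$. Detectability cannot be dropped: we give a scalar model whose exact smoother has error $O(\sigma)$ at all times, while the variational optimum has an error of order one at most times once the horizon exceeds $\sigma^{-5}$.
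\end{abstract}

\section{Introduction}

Nonlinear state estimation is usually carried out with Gaussian approximations. Extended, sigma-point, and posterior-linearization smoothers all replace the model by an affine surrogate and run a Rauch--Tung--Striebel (RTS) pass \citep{sarkka2023}. Variational smoothers instead maximize the evidence lower bound (ELBO) over Gauss--Markov laws of the whole trajectory \citep{barfoot2020,courts2021,tronarp2025}. Recently, \citet{abdulsamad2026} derived forward-backward recursions for this problem from entropic trust-region steps. Their experiments favor Fourier--Hermite expansions over statistical linear regression, but they give no guarantee of accuracy or convergence.

This leaves the basic questions about the approach open. Does maximizing the ELBO bring the estimate closer to the exact smoother than linearization does? Does the advantage survive on long records? Do the recursions find the maximizer?

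Existing theory does not answer them. The accuracy theory of Gaussian variational inference requires the dimension to be small relative to the available information \citep{katsevich2024}, which for noise of scale $\sigma$ restricts the horizon to $T=O(1/\sigma)$. When $\sigma$ is fixed and $T$ grows, arbitrarily large disturbances eventually occur, the posterior need not be unimodal, and the ELBO need not be concave. Moreover, the ELBO penalizes non-Gaussianity at every time step. We will see that the accumulated penalty can push its maximizer into a region of negligible posterior mass.

In this work, we answer the three questions for smooth, globally Lipschitz models with nondegenerate noise of scale $\sigma$ (Assumption~\ref{asm:noise}) that are incrementally detectable (Assumption~\ref{asm:detect}). Our contributions are:
\begin{itemize}
\setlength{\itemsep}{1.5pt}
\item \emph{Horizon-free accuracy}: Every global ELBO maximizer matches the exact smoother to order $\sigma^4$ on means, covariances, and smooth local expectations. This follows from a deterministic bound that holds for every data record. For locally interacting systems on a grid, the constants are also independent of the number of cells.
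\item \emph{Convergence of the recursions}: For small $\sigma$, the Fourier--Hermite recursions with a residual gate and a suitable initialization converge for every trust-region radius. On data from the model, the limit is exactly the global maximizer with probability at least $1-O(Te^{-c/\sigma^2})$. Three undamped sweeps attain order $\sigma^4$ at every horizon.
\item \emph{Optimality among Gaussian smoothers}: In a two-step model, no Gaussian beats order $\sigma^4$, whereas the iterated extended smoother, posterior linearization, and non-iterated Gaussian RTS smoothers have errors of order $\sigma^2$.
\item \emph{Failure without detectability}: There is a scalar model in which the ELBO maximizer is wrong by a constant at most times of a long record, although the exact smoother is accurate at all times.
\end{itemize}

Section~\ref{sec:problem} states the model and the assumptions. Section~\ref{sec:accuracy} gives the accuracy theorem, and Section~\ref{sec:algorithm} treats computation. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:examples} analyzes the two examples. All proofs are in the appendix.

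\section{Problem Statement}
\label{sec:problem}

We consider a state-space model with states $x_k\in\mathbb{R}^d$,
\begin{equation}
x_0\sim p_0(\cdot),\qquad x_k\sim f_{k-1}(\cdot\mid x_{k-1}),\qquad y_k\sim h_k(\cdot\mid x_k),\qquad 1\le k\le T .
\end{equation}
The noise-free system is described by dynamics $a_k$ and sensors $g_k$. A path $x=x_{0:T}$ has \emph{residuals}
\begin{equation}
e_0(x)=x_0-a_0,\qquad e_k(x)=\big(x_k-a_k(x_{k-1}),\; y_k-g_k(x_k)\big),
\end{equation}
where $a_0$ is a constant. The residual $e_k$ depends on the states indexed by $N_k=\{k-1,k\}$, with $N_0=\{0\}$. Measurements may be absent at any time. Fix a number $L\ge2$ that bounds the dimension of every $e_k$.

\begin{assumption}[Smooth model with noise scale $\sigma$]
\label{asm:noise}
For some $\sigma\in(0,1]$, the density of $(x_k,y_k)$ given the past is $\sigma^{-\dim e_k}\exp\{-V_k(x)/\sigma^2\}$, where
\begin{equation}
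V_k(x)=U_k\big(e_k(x),x_{N_k}\big)+\sigma^2 b_k(x_{N_k}),\qquad L^{-1}|e|^2\le U_k(e,\cdot)\le L|e|^2 .
\end{equation}
The functions $a_k,g_k,b_k,U_k$ are $C^5$. The derivatives of $a_k$ and $g_k$ of orders one to five, and of $b_k$ of orders zero to five, are bounded by $L$. The derivatives of $U_k$ of order at most five are bounded by $L(1+|e|)^L$.
\end{assumption}

This covers Gaussian noise with covariances $\sigma^2\Omega_k(x_{k-1})$ and $\sigma^2\Delta_k(x_k)$ that are smooth and uniformly bounded above and below. It also covers skewed noise with a non-quadratic $U_k$. All ingredients may depend on $k$, $T$, and $\sigma$.

\begin{assumption}[Incremental detectability]
\label{asm:detect}
For all paths $x$ and $x'$,
\begin{equation}
\sum_k|x_k-x_k'|^2\le L^2\sum_k|e_k(x)-e_k(x')|^2 .
\end{equation}
\end{assumption}

The right-hand side does not depend on the data. By Young's convolution inequality, Assumption~\ref{asm:detect} holds for all $T$ with one constant whenever
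\[
|x_k-x_k'|\le C\sum_{j\le k}\lambda^{k-j}|e_j(x)-e_j(x')|\qquad\text{for some }\lambda<1 .
\]
This is exponential incremental input/output-to-state stability, the standard notion of nonlinear detectability \citep{sontag1997,allan2021}. It allows partial observations and unstable or chaotic dynamics, and it does not require the nonlinearity to be weak.

Let $V=\sum_kV_k$, and let $\pi\propto e^{-V/\sigma^2}$ be the smoothing posterior. We write $\nu(\varphi)$ for the expectation of $\varphi$ under $\nu$. The object of study is any
\begin{equation}
\label{eq:vi}
\qs\in\operatorname*{arg\,max}_{q\ \mathrm{Gaussian}}\ \mathcal{L}(q),\qquad \mathcal{L}(q)=\log p(y)-\KL{q}{\pi}.
\end{equation}
Maximizers exist and are Gauss--Markov (Lemma~\ref{lem:stationary}), so \eqref{eq:vi} is the problem posed by \citet{abdulsamad2026}. The means and covariances of $\pi$ and $\qs$ are denoted by $(m^\pi,P^\pi)$ and $(m^\star,P^\star)$.

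\paragraph{Spatially extended states.} The results hold, and are proved, in the following wider setting. The index $k$ ranges over $n$ \emph{nodes} with an integer-valued metric $|j-k|$, whose balls $B_r(k)$ contain at most $L(1+r)^L$ nodes. The nodes are ordered. The set $N_k\subset B_1(k)$ consists of $k$ and some earlier nodes, and $a_k$ is a function of the states at those earlier nodes. A chain has $n=T+1$. On a space-time grid, $d$ is the dimension of one cell, and the growth condition does not involve the number of cells.

Throughout, $C$, $c$, and $\gamma$ are positive constants that depend only on $L$, and $C_p$ may also depend on $p$. The values of $C$ and $c$ may change from line to line.

\section{Accuracy of the Variational Smoother}
\label{sec:accuracy}

We measure the difficulty of a data record near node $k$ by how well some path explains it there.

\begin{definition}[Residual envelope]
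The envelope of a reference path $\xo$ is
\begin{equation}
\zeta_k=\zeta_k(\xo)=\sigma+\max_j e^{-\gamma|j-k|}\,|e_j(\xo)| ,
\end{equation}
where $\gamma$ is a sufficiently small constant, fixed in the appendix. For a set $S$ of nodes, $\zeta_S=\max_{k\in S}\zeta_k$.
\end{definition}

\begin{theorem}[Fourth-order accuracy]
\label{thm:accuracy}
Let Assumptions~\ref{asm:noise} and~\ref{asm:detect} hold. For every data record, every maximizer $\qs$ in \eqref{eq:vi}, and every reference path $\xo$, the following bounds hold.
\begin{enumerate}
\item[(a)] At every node, $\pi(|x_k-\xo_k|^2)+\qs(|x_k-\xo_k|^2)\le C\zeta_k^2$.
\item[(b)] Let $S$ be a set of at most $L$ nodes, and let $\varphi(x_S)$ be a $C^4$ function whose derivatives of orders one to four are bounded by one. Then
\begin{equation}
\label{eq:main}
|\pi(\varphi)-\qs(\varphi)|\le C\zeta_S^4,\qquad |m_k^\pi-m^\star_k|\le C\zeta_k^4,\qquad |P^\pi_{kl}-P^\star_{kl}|\le C\zeta_{\{k,l\}}^4 .
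\end{equation}
\end{enumerate}
\end{theorem}
\textit{Proof.} See Appendices~\ref{app:stability} and~\ref{app:accuracy}.

Part (a) comes from an exchange argument. On a window around $k$, we replace the law by an independent Gaussian centered on $\xo$. Neither $\pi$ nor $\qs$ can be improved in this way, and detectability turns that fact into a local moment bound. Part (b) then compares the integration-by-parts identities that the two laws have in common.

Nothing in the theorem requires the data to come from the model. The choice $\xo=m^\star$ gives a bound in terms of the fitted residuals, and the effect of an outlier on this bound decays exponentially with distance. Choosing the true path gives the following statement.

\begin{corollary}[Data from the model]
\label{cor:random}
Let Assumptions~\ref{asm:noise} and~\ref{asm:detect} hold, let $(x,y)$ be drawn from the model, and let $\qs$ be any measurable choice of maximizer. For every $p<\infty$, the three errors in \eqref{eq:main} have $L^p$ norm at most $C_p\sigma^4$. Moreover,
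\begin{equation}
\E|m^\star_k-x_k|^2-\E|m^\pi_k-x_k|^2\le C\sigma^8,\qquad \frac1n\,\E\big[\log p(y)-\mathcal{L}(\qs)\big]\le C\sigma^2 .
\end{equation}
\end{corollary}
\textit{Proof.} See Appendix~\ref{app:random}.

The bounds include $k=T$. Hence, when the assumptions hold for every horizon, the terminal marginal of $\qs$ approximates the optimal filter to order $\sigma^4$ uniformly in time.

\begin{remark}
Detectability is necessary for Theorem~\ref{thm:accuracy}(a) in the following sense. Fix $a_k$ and $g_k$, and suppose that (a) holds with fixed constants for all $\sigma$, all data, and all known inputs added to the $a_k$. Given paths $x$ and $x'$, choose inputs and data that make all residuals of $x'$ vanish. Applying (a) with both reference paths and letting $\sigma\to0$ gives $|x_k-x'_k|\le C\max_je^{-\gamma|j-k|}|e_j(x)-e_j(x')|$. Squaring and summing over $k$ gives the inequality in Assumption~\ref{asm:detect}, with a constant independent of $n$.
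\end{remark}

\section{Recursive Computation}
\label{sec:algorithm}

Theorem~\ref{thm:accuracy} concerns the global optimum of an objective that need not be concave. We now show that its accuracy is attained by the recursions of \citet{abdulsamad2026}, after two changes: they start from a pilot path, and factors at which the pilot has a large residual are gated.

\subsection{Gated Fourier--Hermite Sweeps}

Fix a pilot path $\xo$ and put $z=x-\xo$. Let $\theta=(H_k,u_k)_k$ consist of symmetric matrices $H_k$ and vectors $u_k$ supported on $N_k$. If $\sum_kH_k\succ0$, these coefficients define the Gaussian
\begin{equation}
q_\theta(x)\propto\exp\Big\{-\sigma^{-2}\sum_k\big(\tfrac12z^\top H_kz+u_k^\top z\big)\Big\}.
\end{equation}
The Fourier--Hermite coefficients of $V_k$ under a Gaussian $q$, and the Gauss--Newton matrix at the pilot, are
\begin{gather}
H_k(q)=q(\nabla^2V_k),\qquad u_k(q)=q(\nabla V_k)-H_k(q)\,q(z),\label{eq:fh}\\
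\Lambda_k=\nabla e_k(\xo)^\top\,\nabla_e^2U_k(0,\xo_{N_k})\,\nabla e_k(\xo).\label{eq:gn}
\end{gather}

\begin{definition}[Gated entropic smoother]
\label{def:algorithm}
Given $\rho>0$, call node $k$ gated if $|e_k(\xo)|>\rho^2$. Put $\Phi_k(\theta)=(\Lambda_k,0)$ at gated nodes and $\Phi_k(\theta)=(H_k(q_\theta),u_k(q_\theta))$ at all other nodes. For damping parameters $\beta_i\in[0,1)$, the iterates are $q^{[i]}=q_{\theta^{[i]}}$, where
\begin{equation}
\theta^{[0]}_k=(\Lambda_k,0),\qquad \theta^{[i+1]}=\beta_i\theta^{[i]}+(1-\beta_i)\Phi(\theta^{[i]}).
\end{equation}
\end{definition}

The update is the geometric interpolation $q^{[i+1]}\propto(q^{[i]})^{\beta_i}(q_{\Phi(\theta^{[i]})})^{1-\beta_i}$. On a chain, it is what one sweep of the forward or reverse smoother of \citet{abdulsamad2026} computes, using $O(T)$ operations and $O(T)$ Gaussian expectations in dimension at most $2d$. Their \emph{trust-region rule} takes $\beta_i=0$ if the resulting update satisfies $\KL{q^{[i+1]}}{q^{[i]}}\le\varepsilon$, and otherwise chooses $\beta_i$ so that equality holds.

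\begin{theorem}[Convergence of the recursions]
\label{thm:algorithm}
There is $\rho>0$, depending only on $L$, with the following property. Let Assumptions~\ref{asm:noise} and~\ref{asm:detect} hold with $\sigma\le\rho^2/2$. Take any data record and any pilot $\xo$, with envelope $\zeta$.
\begin{enumerate}
\item[(a)] All iterates are nondegenerate Gaussians. There is a Gaussian $q^{[\infty]}$, independent of the damping, such that
\begin{equation}
\label{eq:rate}
\max_k\Big(|m_k^{[i]}-m_k^{[\infty]}|+|P_{kk}^{[i]}-P_{kk}^{[\infty]}|\Big)\le C\prod_{l<i}\frac{1+\beta_l}{2}.
\end{equation}
Under the trust-region rule with any radius $\varepsilon>0$, the product tends to zero.
\item[(b)] Let $r_k$ be the distance from $k$ to the nearest node $j$ with $\zeta_j>\rho^2$. Every maximizer $\qs$ satisfies
\begin{equation}
\label{eq:global}
|m_k^{[\infty]}-m_k^\star|+|P_{kk}^{[\infty]}-P_{kk}^\star|\le C(1+\zeta_k)^2e^{-cr_k}.
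\end{equation}
If there is no such node, then $q^{[\infty]}$ is the unique global maximizer of the ELBO.
\item[(c)] If $\beta_0=\beta_1=\beta_2=0$, then \eqref{eq:main} holds with $q^{[3]}$ in place of $\qs$.
\end{enumerate}
\end{theorem}
\textit{Proof.} See Appendix~\ref{app:algorithm}.

\subsection{Pilot Path}

Theorem~\ref{thm:algorithm} asks only that the pilot have small residuals, so a stable nonlinear observer can supply it. Detectability alone is enough to compute a pilot whose envelope is optimal up to a constant.

\begin{proposition}[Pilot by local search]
\label{prop:pilot}
Under Assumptions~\ref{asm:noise} and~\ref{asm:detect}, a deterministic algorithm returns a path $\hat x$ with $\zeta_k(\hat x)\le C\zeta_k(x)$ for every path $x$ and every node $k$. Started from any path with root-mean-square residual $\bar e$, it uses at most
\begin{equation}
C\Big(n+\sigma^{-2}\inf_x\sum_k|e_k(x)|^2\Big)\log(2+\bar e/\sigma)
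\end{equation}
arithmetic operations and evaluations of $a_k$ and $g_k$.
\end{proposition}
\textit{Proof.} See Appendix~\ref{app:pilot}.

\begin{corollary}[End-to-end guarantee]
\label{cor:algorithm}
In the setting of Theorem~\ref{thm:algorithm}, let the data be drawn from the model and use the pilot $\hat x$. Then $\sigma^{-2}\inf_x\sum_k|e_k(x)|^2$ has expectation at most $Cn$. After three undamped sweeps, the errors in \eqref{eq:main} have $L^p$ norm at most $C_p\sigma^4$. The left-hand side of \eqref{eq:global} has expectation at most $Ce^{-c/\sigma^2}$. With probability at least $1-Cne^{-c/\sigma^2}$, the law $q^{[\infty]}$ is the unique global maximizer.
\end{corollary}
\textit{Proof.} See Appendix~\ref{app:random}.

\subsection{Properties and Limitations}

The constants are not optimized. In particular, the cost per node of the local search is exponential in the dimension of a fixed-size window. We assume that the expectations in \eqref{eq:fh} are computed exactly, and we bound the cost of a sweep only on chains. The rate \eqref{eq:rate} is horizon-free for constant damping. Under the trust-region rule, the number of sweeps may depend on $n$, $\sigma$, and $\varepsilon$. We make no claim about the ungated iteration from an arbitrary starting point.

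Assumption~\ref{asm:noise} excludes degenerate process noise, heavy-tailed noise densities, and sensors with unbounded slope. It therefore does not cover the stochastic volatility and cubic sensor benchmarks of \citet{abdulsamad2026}.

\section{Connection to Existing Results}
\label{sec:related}

\subsection{Accuracy of Gaussian Approximations}

The closest result is due to \citet{katsevich2024}. For a target $e^{-Nv}$ in dimension $D$, they bound the mean and covariance errors of Gaussian variational inference in terms of $D/\sqrt N$, and show that the variational mean is two orders more accurate than the mode. With $N=\sigma^{-2}$, this gives the exponent four for a fixed horizon. Their bounds grow with $D$ and require $D=O(\sqrt N)$ when third derivatives are of order one. They concern a stationary point near the mode, and leave open whether it is the global optimum. For the models considered here, Theorem~\ref{thm:accuracy} removes the dimension restriction and treats every global optimum.

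\citet{dehaene2015} obtained the same order for expectation propagation in a static log-concave setting, also by comparing moment identities. \citet{cui2024} use Stein's method to bound marginal Wasserstein errors independently of the dimension, under a locality condition that they verify for strongly log-concave graphical models. Our moment comparison is in the spirit of both works. The exchange argument takes the place of log-concavity. It adapts the hole-filling technique of elliptic regularity theory \citep{widman1971} to a free energy.

\subsection{Nonlinear Filtering and Detectability}

\citet{picard1991} studied the efficiency of the extended Kalman filter under small noise in continuous time. \citet{sanz2015} used observers to bound the long-time error of the optimal filter. \citet{delmoral2026} prove time-uniform total variation bounds for a linearized Kalman filter with an injective linear sensor and nearly affine dynamics. \citet{rebeschini2015} obtain dimension-free bounds for local particle filters under a strong mixing condition. Stability of optimization-based point estimates under detectability is established by \citet{allan2021}, and spatial decay of sensitivity in nonlinear programs by \citet{shin2022}. Theorem~\ref{thm:accuracy}(a) is a distributional counterpart of such stability results. We are not aware of an earlier time-uniform fourth-order bound for a Gaussian smoother.

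\subsection{Variational Recursions}

The sweep in Definition~\ref{def:algorithm} is a damped form of the fixed-point equations of \citet{opper2009}, and it is the natural-gradient step used by \citet{barfoot2020} and \citet{abdulsamad2026}. The global convergence results of \citet{kumar2025} and \citet{sun2025} for natural-gradient methods assume concave log-likelihoods. Theorem~\ref{thm:algorithm} uses detectability and small noise instead. \citet{turner2011} observed that variational learning favors parameters at which the bound is tight. Proposition~\ref{prop:failure} below exhibits the same mechanism in the state estimate itself.

\section{Analytical Evaluation}
\label{sec:examples}

We examine two scalar models in which the errors can be calculated. The first compares Gaussian smoothers, and the second tests the role of detectability.

\paragraph{Two-step model.} Let $\xi$ and $\eta$ be independent standard normal variables, independent of $x_0$, and let
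\begin{equation}
\label{eq:twostep}
x_0\sim\N(0,\sigma^2),\qquad x_1=a(x_0)+\sigma\xi,\qquad y=x_1+\sigma\eta,\qquad a(x)=x+1-\cos x .
\end{equation}
Both assumptions hold with an absolute constant $L$.

\begin{proposition}[Separation and sharpness]
\label{prop:sharp}
In model \eqref{eq:twostep}, as $\sigma\to0$ with $y/\sigma$ bounded, estimates of $x_0$ satisfy
\begin{equation}
m_0^\pi=\frac y3+\frac{y^2}{18}-\frac{\sigma^2}{3}+O(\sigma^3),\quad
m_0^{\mathrm{MAP}}=\frac y3+\frac{y^2}{18}+O(\sigma^3),\quad
m_0^{\mathrm{PL}}=\frac y3+\frac{y^2}{18}-\frac{\sigma^2}{9}+O(\sigma^3).
\end{equation}
Here $m_0^{\mathrm{MAP}}$ comes from any stationary point of the posterior density, and $m_0^{\mathrm{PL}}$ from any fixed point of posterior linearization. Every Gaussian has error at least $\sigma^4/27-O(\sigma^5)$ on one of the test functions $x_0$ and $\sin(x_0-m_0^\pi)$. Finally, for small $\sigma$ and $y$ drawn from the model, every affine function of $y$ is at $L^2$ distance at least $c\sigma^2$ from $m_0^\pi$.
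\end{proposition}
\textit{Proof.} See Appendix~\ref{app:sharp}.

The estimate $m_0^{\mathrm{MAP}}$ is the target of the iterated extended smoother \citep{bell1994}. The estimate $m_0^{\mathrm{PL}}$ is the target of the smoother of \citet{garcia2017}, and of the regression-based variant in \citet{abdulsamad2026}, because damping does not change fixed points. Non-iterated extended and sigma-point RTS smoothers are affine in $y$ in this model. All of these have errors of order $\sigma^2$, against $\sigma^4$ for the Fourier--Hermite recursions.

\paragraph{Double well.} Fix a smooth function $a:\mathbb{R}\to[0,1]$ such that $a(x)=x^2$ for $|x|\le0.1$, $a(x)\le\min(0.1,|x|/2)$ for $x\le0.8$, $a(x)=0$ for $x\le-1$, and $a(x)=1$ for $x\ge0.9$. Consider the unobserved chain
\begin{equation}
\label{eq:well}
x_0\sim\N(0,\sigma^2),\qquad x_k\mid x_{k-1}\sim\N\big(a(x_{k-1}),\sigma^2\big).
\end{equation}
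It has a deep, curved well at $0$ and a shallow, flat well at $1$. Assumption~\ref{asm:noise} holds with $L$ independent of $T$ and $\sigma$.

\begin{proposition}[Failure without detectability]
\label{prop:failure}
In model \eqref{eq:well}, for all small $\sigma$, we have $\pi(x_k^2)\le2\sigma^2$ for every $T$ and $k$. However, every Gauss--Markov maximizer of the ELBO satisfies
\begin{equation}
\#\{k<T:\ |m_k^\star|\le0.05\}\le C\sigma^{-4}\big(1+Te^{-c/\sigma^2}\big).
\end{equation}
In particular, if $T\ge\sigma^{-5}$, then $|m^\star_k-m^\pi_k|\ge0.04$ at a fraction $1-O(\sigma)$ of the times.
\end{proposition}
\textit{Proof.} See Appendix~\ref{app:failure}.

A Gaussian pays a divergence of order $\sigma^2$ per step for staying in the curved well. It pays order $\sigma^{-2}$ once for moving to the flat well, and almost nothing afterwards. The posterior mode is the zero path, so on long horizons the variational estimate is far worse than the mode. Thus concentration of the exact posterior, even uniformly in time, does not make the ELBO reliable.

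\section{Discussion}

For smooth detectable models with nondegenerate noise of scale $\sigma$, the variational objective gains two orders of accuracy over linearization. The gain persists at every horizon, it is the best order that a Gaussian can guarantee, and for small $\sigma$ it takes three sweeps from a pilot path. The double-well example shows that uniformity in time depends on a global property of the system, and does not follow from the local shape of the posterior.

Two extensions remain open. One is the regime of many individually weak observations, which includes stochastic volatility and continuous-time limits. There the exchange argument would have to act on windows that grow as the time step shrinks. The other is to replace uniform detectability by a condition that holds only along typical trajectories. Proposition~\ref{prop:failure} shows that such a condition must still control distant paths that fit the data equally well.

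\begin{thebibliography}{99}
\bibitem[Abdulsamad et~al.(2026)]{abdulsamad2026} H.~Abdulsamad, \'A.~F. Garc\'ia-Fern\'andez, and S.~S\"arkk\"a. Recursive entropic variational inference for nonlinear state-space models. \emph{Transactions on Machine Learning Research}, 2026.
\bibitem[Allan and Rawlings(2021)]{allan2021} D.~A. Allan and J.~B. Rawlings. Robust stability of full information estimation. \emph{SIAM Journal on Control and Optimization}, 59, 2021.
\bibitem[Barfoot et~al.(2020)]{barfoot2020} T.~D. Barfoot, J.~R. Forbes, and D.~J. Yoon. Exactly sparse Gaussian variational inference with application to derivative-free batch nonlinear state estimation. \emph{International Journal of Robotics Research}, 39, 2020.
\bibitem[Bell(1994)]{bell1994} B.~M. Bell. The iterated Kalman smoother as a Gauss--Newton method. \emph{SIAM Journal on Optimization}, 4, 1994.
\bibitem[Courts et~al.(2021)]{courts2021} J.~Courts, A.~Wills, and T.~B. Sch\"on. Gaussian variational state estimation for nonlinear state-space models. \emph{IEEE Transactions on Signal Processing}, 69, 2021.
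\bibitem[Cui et~al.(2024)]{cui2024} T.~Cui, S.~Liu, and X.~T. Tong. Stein's method for marginals on large graphical models. arXiv:2410.11771, 2024.
\bibitem[Dehaene and Barthelm\'e(2015)]{dehaene2015} G.~Dehaene and S.~Barthelm\'e. Bounding errors of expectation-propagation. In \emph{Advances in Neural Information Processing Systems}, 2015.
\bibitem[Del~Moral and Gerber(2026)]{delmoral2026} P.~Del~Moral and M.~Gerber. A perturbation theory for Feynman--Kac models and their particle interpretations. arXiv:2610.21587, 2026.
\bibitem[Demko et~al.(1984)]{demko1984} S.~Demko, W.~F. Moss, and P.~W. Smith. Decay rates for inverses of band matrices. \emph{Mathematics of Computation}, 43, 1984.
\bibitem[Garc\'ia-Fern\'andez et~al.(2017)]{garcia2017} \'A.~F. Garc\'ia-Fern\'andez, L.~Svensson, and S.~S\"arkk\"a. Iterated posterior linearization smoother. \emph{IEEE Transactions on Automatic Control}, 62, 2017.
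\bibitem[Katsevich and Rigollet(2024)]{katsevich2024} A.~Katsevich and P.~Rigollet. On the approximation accuracy of Gaussian variational inference. \emph{Annals of Statistics}, 52, 2024.
\bibitem[Kumar et~al.(2025)]{kumar2025} N.~Kumar, T.~M\"ollenhoff, M.~E. Khan, and A.~Lucchi. Optimization guarantees for square-root natural-gradient variational inference. arXiv:2507.07853, 2025.
\bibitem[Opper and Archambeau(2009)]{opper2009} M.~Opper and C.~Archambeau. The variational Gaussian approximation revisited. \emph{Neural Computation}, 21, 2009.
\bibitem[Picard(1991)]{picard1991} J.~Picard. Efficiency of the extended Kalman filter for nonlinear systems with small noise. \emph{SIAM Journal on Applied Mathematics}, 51, 1991.
\bibitem[Rebeschini and van Handel(2015)]{rebeschini2015} P.~Rebeschini and R.~van Handel. Can local particle filters beat the curse of dimensionality? \emph{Annals of Applied Probability}, 25, 2015.
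\bibitem[Sanz-Alonso and Stuart(2015)]{sanz2015} D.~Sanz-Alonso and A.~M. Stuart. Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 3, 2015.
\bibitem[S\"arkk\"a and Svensson(2023)]{sarkka2023} S.~S\"arkk\"a and L.~Svensson. \emph{Bayesian Filtering and Smoothing}. Cambridge University Press, second edition, 2023.
\bibitem[Shin et~al.(2022)]{shin2022} S.~Shin, M.~Anitescu, and V.~M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. \emph{SIAM Journal on Optimization}, 32, 2022.
\bibitem[Sontag and Wang(1997)]{sontag1997} E.~D. Sontag and Y.~Wang. Output-to-state stability and detectability of nonlinear systems. \emph{Systems \& Control Letters}, 29, 1997.
\bibitem[Sun et~al.(2025)]{sun2025} F.~Sun, I.~Fatkhullin, and N.~He. Natural gradient VI: Guarantees for non-conjugate models. arXiv:2510.19163, 2025.
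\bibitem[Tronarp(2025)]{tronarp2025} F.~Tronarp. A recursive theory of variational state estimation: The dynamic programming approach. Preprint, 2025.
\bibitem[Turner and Sahani(2011)]{turner2011} R.~E. Turner and M.~Sahani. Two problems with variational expectation maximisation for time series models. In \emph{Bayesian Time Series Models}. Cambridge University Press, 2011.
\bibitem[Widman(1971)]{widman1971} K.-O. Widman. H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Mathematica}, 5, 1971.
\end{thebibliography}

\appendix

\section{Preliminaries}
\label{app:prelim}

Fix a reference path $\xo$, and write $z=x-\xo$, $\eo_k=e_k(\xo)$, and $\Lambda=\sum_k\Lambda_k$, with $\Lambda_k$ from \eqref{eq:gn}. Each $e_k$ is $C$-Lipschitz in $x_{N_k}$, and each node lies in at most $C$ of the sets $N_j$. The envelope satisfies
\begin{equation}
\label{eq:slow}
\sigma+|\eo_k|\le\zeta_k,\qquad \zeta_j\le e^{\gamma|j-k|}\zeta_k .
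\end{equation}
We will require $\gamma\le1$ to be small finitely many times, each time in terms of $L$ only.

\begin{lemma}[Local bounds]
\label{lem:local}
For every node $k$ and $1\le i\le5$,
\begin{align}
|\nabla^iV_k(x)|&\le C(1+|\eo_k|+|z_{N_k}|)^L,\label{eq:deriv}\\
|\nabla V_k(\xo)|+|\nabla^2V_k(\xo)-\Lambda_k|&\le C(\sigma^2+|\eo_k|)(1+|\eo_k|)^L.\label{eq:near}
\end{align}
Moreover, $2L^{-3}I\preceq\Lambda\preceq CI$. There is $\lambda\in(0,1)$, depending only on $L$, such that
\begin{equation}
\label{eq:decay}
|(H^{-1})_{jk}|\le C\lambda^{|j-k|}
\end{equation}
for every symmetric $H$ with $\|H-\Lambda\|\le L^{-3}$ and $H_{jk}=0$ for $|j-k|>2$. This includes $H=\Lambda$.
\end{lemma}

\textit{Proof.} The chain rule gives \eqref{eq:deriv}. The two-sided bound on $U_k$ implies that $U_k(0,\cdot)$ and $\nabla_eU_k(0,\cdot)$ vanish identically, together with their derivatives in the second argument. Write out the gradient and Hessian of $U_k(e_k(x),x_{N_k})$ at $\xo$ by the chain rule. If the first argument $\eo_k$ is replaced by $0$ in all derivatives of $U_k$, these expressions become $0$ and $\Lambda_k$. The mean value theorem in that argument gives \eqref{eq:near}.

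Differentiating Assumption~\ref{asm:detect} gives $|v|^2\le L^2\sum_k|\nabla e_k(\xo)v|^2$ for all $v$. Since $\nabla_e^2U_k(0,\cdot)\succeq2L^{-1}I$, the lower bound on $\Lambda$ follows. The upper bound follows from the bounded overlap of the sets $N_k$. Finally, if $L^{-3}I\preceq H\preceq MI$, then $H^{-1}=M^{-1}\sum_{i\ge0}(I-H/M)^i$. The $i$th term has norm at most $(1-L^{-3}/M)^i$, and its $(j,k)$ block vanishes for $2i<|j-k|$. This proves \eqref{eq:decay}, as in \citet{demko1984}. \hfill$\square$

\medskip
Let $\mathbb{H}$ denote differential entropy. Maximizing the ELBO is the same as minimizing the free energy $\nu(V)-\sigma^2\mathbb{H}(\nu)$. Along a segment $q_s$ of Gaussians, linear in the mean and covariance, we have the standard identity
\begin{equation}
\label{eq:price}
\frac{d}{ds}q_s(\varphi)=q_s(\nabla\varphi)[\dot m]+\tfrac12q_s(\nabla^2\varphi)[\dot P].
\end{equation}

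\begin{lemma}[Stationarity]
\label{lem:stationary}
A maximizer $\qs$ in \eqref{eq:vi} exists. Every maximizer equals $q_{\theta^\star}$ with $\theta^\star_k=(H_k(\qs),u_k(\qs))$, and is Gauss--Markov on a chain. For $\nu\in\{\pi,\qs\}$ and $\bar x=x-\nu(x)$,
\begin{equation}
\label{eq:ibp}
\nu(\nabla V)=0,\qquad \nu(\nabla V\,\bar x^\top)=\sigma^2I .
\end{equation}
\end{lemma}

\textit{Proof.} The two assumptions give
\begin{equation}
\label{eq:coercive}
V(x)\ge(2L^3)^{-1}|z|^2-\mathrm{const},
\end{equation}
where the constant depends on the data and on $n$. The free energy is therefore continuous and coercive on $\{(m,P):P\succ0\}$, and it attains its minimum. By \eqref{eq:price}, stationarity means $\qs(\nabla V)=0$ and $\qs(\nabla^2V)=\sigma^2(P^\star)^{-1}$. These equations say that $\qs=q_{\theta^\star}$. On a chain, the precision is then block tridiagonal. Gaussian integration by parts gives \eqref{eq:ibp} for $\qs$. For $\pi$, integrate by parts directly, which \eqref{eq:deriv} and \eqref{eq:coercive} justify. \hfill$\square$

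\section{Proof of Theorem~\ref{thm:accuracy}(a)}
\label{app:stability}

We prove the stronger statement
\begin{equation}
\label{eq:moments}
\pi(|z_k|^p)+\qs(|z_k|^p)\le C_p\zeta_k^p\qquad\text{for all }p\ge1 .
\end{equation}
Fix $k$ and write $B_r=B_r(k)$. Only factors indexed by $B_{r+1}$ involve states in $B_r$, and these factors involve only states in $B_{r+2}$.

\paragraph{Local detectability.} Apply Assumption~\ref{asm:detect} to $\xo$ and to the path that equals $x$ on $B_r$ and $\xo$ elsewhere. The residuals of the latter path equal $\eo_j$ for $j\notin B_{r+1}$, and differ from $e_j(x)$ by at most $C|z_{N_j\setminus B_r}|$. Hence every path $x$ satisfies
\begin{equation}
\label{eq:localdetect}
\sum_{j\in B_r}|z_j|^2\le C_1\sum_{j\in B_{r+1}}\big(|e_j(x)|^2+|\eo_j|^2\big)+C_1\sum_{j\in B_{r+2}\setminus B_r}|z_j|^2 ,
\end{equation}
where $C_1$ depends only on $L$.

\paragraph{Exchange.} Let $\alpha_0=\min\{(4L^3)^{-1},(4LC_1)^{-1}\}$. For $0\le\alpha\le\alpha_0$, define $\pi_\alpha\propto e^{\alpha|z_k|^2/\sigma^2}\pi$. By \eqref{eq:coercive}, this density is dominated by a multiple of a Gaussian density, so it and its marginals have finite moments and entropy. By the Gibbs variational principle, it minimizes
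\[
\mathcal{F}_\alpha(\nu)=\nu(V)-\alpha\,\nu(|z_k|^2)-\sigma^2\mathbb{H}(\nu)
\]
over all such densities. Let $\nu$ be either $\pi_\alpha$, or $\qs$ with $\alpha=0$. Put
\[
s_j=\nu(|z_j|^2),\qquad A_r=\sum_{j\in B_r}s_j,\qquad W_r=\sum_{j\in B_{r+1}}(\sigma^2+|\eo_j|^2).
\]
Let $\nu'$ be the product of the marginal of $\nu$ outside $B_r$ and the law $\N(\xo_{B_r},\sigma^2I)$. If $\nu$ is Gaussian, so is $\nu'$. In both cases, therefore, $\mathcal{F}_\alpha(\nu)\le\mathcal{F}_\alpha(\nu')$. The factors outside $B_{r+1}$ cancel in this inequality, which leaves
\begin{equation}
\label{eq:exchange}
\sum_{j\in B_{r+1}}\nu(V_j)\le\sum_{j\in B_{r+1}}\nu'(V_j)+\alpha s_k+\sigma^2\big(\mathbb{H}(\nu)-\mathbb{H}(\nu')\big).
\end{equation}
Entropy is subadditive, and Gaussians maximize it for a given second moment. Thus
\[
\sigma^2\big(\mathbb{H}(\nu)-\mathbb{H}(\nu')\big)\le\sum_{j\in B_r}\frac{d\sigma^2}{2}\log\frac{s_j}{d\sigma^2}\le\alpha_0A_r+CW_r .
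\]
We also have $L^{-1}|e_j|^2-L\sigma^2\le V_j\le L|e_j|^2+L\sigma^2$ and $|e_j(x)|^2\le2|\eo_j|^2+C|z_{N_j}|^2$. Inserting these bounds in \eqref{eq:exchange} gives
\[
L^{-1}\sum_{j\in B_{r+1}}\nu(|e_j|^2)\le2\alpha_0A_r+C(A_{r+2}-A_r)+CW_r .
\]

\paragraph{Hole filling.} Take the expectation of \eqref{eq:localdetect} under $\nu$ and use the last bound. Since $2\alpha_0LC_1\le\frac12$, we get $A_r\le C(A_{r+2}-A_r)+CW_r$. Equivalently,
\begin{equation}
\label{eq:hole}
A_r\le\kappa A_{r+2}+\kappa W_r,\qquad \kappa=\frac{C}{C+1}<1 .
\end{equation}
The sequence $A_r$ is bounded because there are finitely many nodes. Iterating \eqref{eq:hole} therefore gives $s_k\le\sum_{i\ge0}\kappa^iW_{2i}$. By the definition of the envelope, $W_r\le C(2+r)^Le^{2\gamma(r+1)}\zeta_k^2$. If $e^{4\gamma}\le\kappa^{-1/2}$, it follows that $s_k\le C\zeta_k^2$.

\paragraph{Higher moments.} Since $\qs$ is Gaussian, its second-moment bound implies \eqref{eq:moments}. For $\pi$, we have
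\[
\log\pi\big(e^{\alpha_0|z_k|^2/\sigma^2}\big)=\sigma^{-2}\int_0^{\alpha_0}\pi_\alpha(|z_k|^2)\,d\alpha\le C\alpha_0\zeta_k^2/\sigma^2 .
\]
Markov's inequality gives $\pi(|z_k|^2>C\zeta_k^2+s\sigma^2)\le e^{-\alpha_0s}$ for $s\ge0$. As $\sigma\le\zeta_k$, this proves \eqref{eq:moments}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:accuracy}(b)}
\label{app:accuracy}

\paragraph{Orders of magnitude.} Consider a family of quantities, each indexed by a bounded number of nodes. We call the family $O_a$ if each member has norm at most $C\zeta_S^a(1+\zeta_S)^C$, where $S$ is the set of nodes in its index. Orders add under products. By \eqref{eq:slow}, moving a node by a bounded distance changes only the constant.

If $X_{j,\dots}$ is $O_a$, then so is $\sum_j\lambda^{|j-k|}|X_{j,\dots}|$. Indeed, replacing $j$ by $k$ in the bound costs a factor $e^{(a+C)\gamma|j-k|}$, which is at most $\lambda^{-|j-k|/2}$ for small $\gamma$, and balls grow polynomially. By \eqref{eq:decay}, applying $\Lambda^{-1}$ to one index therefore preserves the order. We use this rule finitely many times, with exponents depending only on $L$, so one $\gamma$ suffices.

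For $\nu\in\{\pi,\qs\}$, let $\mu=\nu(z)$ and $\bar x=z-\mu$. Let $P$ be the covariance and $K$ the tensor of third central moments. By \eqref{eq:moments}, $\mu=O_1$ and $P=O_2$. For $\qs$, we have $K=0$. We write $\delta$ for the value under $\pi$ minus the value under $\qs$.

Call $\varphi(x_S)$ \emph{regular} if its derivatives of orders one to four are bounded by $C(1+\zeta_S+|z_S|)^C$. Taylor's formula and \eqref{eq:moments} give, with all derivatives evaluated at $\xo$,
\begin{equation}
\label{eq:taylor}
\nu(\varphi)=\varphi(\xo)+\nabla\varphi[\mu]+\tfrac12\nabla^2\varphi[P+\mu^{\otimes2}]+\tfrac16\nabla^3\varphi[K+3\mu\otimes P+\mu^{\otimes3}]+O_4 .
\end{equation}

\paragraph{Moment identities.} Define $G(x)=\nabla V(x)-\nabla V(\xo)-\Lambda z$. The block $G_j$ depends only on the states in $B_2(j)$. By Lemma~\ref{lem:local}, it is regular and satisfies $G_j(\xo)=0$ and $\nabla G_j(\xo)=O_1$. Hence $\nu(|G_j|^2)^{1/2}=O_2$. The identities \eqref{eq:ibp} read
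\[
\nabla V(\xo)+\Lambda\mu+\nu(G)=0,\qquad \Lambda P+\nu(G\bar x^\top)=\sigma^2I .
\]
Subtracting them for the two laws gives
\begin{equation}
\label{eq:differences}
\delta\mu=-\Lambda^{-1}\delta\big[\nu(G)\big],\qquad \delta P=-\Lambda^{-1}\delta\big[\nu(G\bar x^\top)\big].
\end{equation}
By the Cauchy--Schwarz inequality, we obtain the preliminary bounds $\delta\mu=O_2$ and $\delta P=O_3$.

\paragraph{Third moments.} Under $\pi$, the gradient of $\bar x\otimes\bar x$ has mean zero, so integration by parts gives $\pi(\nabla V\otimes\bar x\otimes\bar x)=0$. Since $\pi(\nabla V)=0$, we can write $\nabla V=\Lambda\bar x+G-\pi(G)$. Therefore
\[
K^\pi_{klm}=-\sum_j(\Lambda^{-1})_{kj}\,\pi\big((G_j-\pi(G_j))\otimes\bar x_l\otimes\bar x_m\big)=O_4 .
\]

\paragraph{Covariances.} Expand $G_j$ to second order at $\xo$ and substitute $z=\mu+\bar x$. This gives
\[
\nu(G_j\bar x_l^\top)=\nabla G_j[P_{\cdot\,l}]+\nabla^2G_j[\mu,P_{\cdot\,l}]+\tfrac12\nabla^2G_j[K_{\cdot\cdot\,l}]+O_4 .
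\]
Take the difference between the two laws. The first term contributes $O_1O_3$, the second $O_2O_2+O_1O_3$, and the third $O_4$. By \eqref{eq:differences}, $\delta P=O_4$.

\paragraph{Means and test functions.} Suppose that $\delta\mu=O_a$ with $2\le a\le4$. Since $\delta P$ and $K$ are $O_4$, the expansion \eqref{eq:taylor} gives, for regular $\varphi$,
\begin{equation}
\label{eq:bootstrap}
\delta[\nu(\varphi)]=\nabla\varphi(\xo)[\delta\mu]+O_{\min(a+1,4)} .
\end{equation}
Take $\varphi=G_j$, whose gradient at $\xo$ is $O_1$. Then \eqref{eq:differences} improves $\delta\mu=O_a$ to $\delta\mu=O_{\min(a+1,4)}$. Two such steps lead from $a=2$ to $\delta\mu=O_4$. By \eqref{eq:bootstrap}, we conclude that
\begin{equation}
\label{eq:regular}
\pi(\varphi)-\qs(\varphi)=O_4\qquad\text{for every regular }\varphi .
\end{equation}
This proves \eqref{eq:main} when the envelope on its right-hand side is at most one. When it exceeds one, part (a) bounds the three errors by $C\zeta_S$, $C\zeta_k$, and $C\zeta_{\{k,l\}}^2$, which are smaller than required. \hfill$\square$

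\section{Proof of Theorem~\ref{thm:algorithm}}
\label{app:algorithm}

The reference path is now the pilot. For a Gaussian $q$, put $\mu=q(z)$ and $t_k(q)=q(|z_{N_k}|^2)^{1/2}$. In this appendix, $\delta$ denotes the difference between two Gaussians $q$ and $q'$, or between their coefficients. We write $|\delta\mu|_k$ and $|\delta P|_k$ for the norms of the restrictions to $N_k$.

\paragraph{From marginals to coefficients.} Let $t=\max\{t_k(q),t_k(q')\}$ and $\Gamma=C(1+|\eo_k|+t)^{L+1}$. We claim that
\begin{align}
|H_k(q)-\Lambda_k|&\le\Gamma(\sigma^2+|\eo_k|+t),& |u_k(q)|&\le\Gamma(\sigma^2+|\eo_k|+t^2),\label{eq:size}\\
|H_k(q)-H_k(q')|&\le\Gamma(|\delta\mu|_k+|\delta P|_k),& |u_k(q)-u_k(q')|&\le\Gamma(t|\delta\mu|_k+|\delta P|_k).\label{eq:lipschitz}
\end{align}
By \eqref{eq:deriv} and the equivalence of Gaussian moments,
\[
|H_k(q)-\nabla^2V_k(\xo)|\le\Gamma t,\qquad |q(\nabla V_k)-\nabla V_k(\xo)-\nabla^2V_k(\xo)\mu|\le\Gamma t^2 .
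\]
Together with \eqref{eq:near}, this gives \eqref{eq:size}. For \eqref{eq:lipschitz}, differentiate along the segment from $q'$ to $q$, on which $t_k\le t$ by convexity. Formula \eqref{eq:price} bounds $\dot H_k$ as claimed. In $\dot u_k$ the two terms $H_k\,\delta\mu$ cancel, leaving $\dot u_k=\frac12q_s(\nabla^3V_k)[\delta P]-\dot H_k\mu$. This proves the claim.

\paragraph{From coefficients to marginals.} Define the compact convex set and the norm
\[
\Theta=\{\theta:\ |H_k-\Lambda_k|\le\rho,\ |u_k|\le\rho^{3/2}\ \text{for all }k\},\qquad \|\theta\|=\max_k\big(\rho|H_k|+|u_k|\big).
\]
For $\theta\in\Theta$, put $H=\sum_kH_k$ and $u=\sum_ku_k$. Then $\|H-\Lambda\|\le C\rho$, so \eqref{eq:decay} applies for small $\rho$. The Gaussian $q_\theta$ has $\mu=-H^{-1}u$ and $P=\sigma^2H^{-1}$. Since $\sigma\le\rho^2$, we obtain
\begin{equation}
\label{eq:spread}
t_k(q_\theta)\le C\rho^{3/2}\le\rho\qquad\text{for }\theta\in\Theta .
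\end{equation}
Now let $q=q_\theta$ with $\theta\in\Theta$, and let $q'=q_{\theta'}$ be nondegenerate, with $\theta'$ not necessarily in $\Theta$. Subtracting the equations for the two laws gives $\delta\mu=-H^{-1}(\delta u+\delta H\mu')$ and $\delta P=-H^{-1}\delta H\,P'$. With $t'_j=t_j(q')$, it follows that
\begin{equation}
\label{eq:solve}
|\delta\mu_k|\le C\sum_j\lambda^{|j-k|}\big(|\delta u_j|+t'_j|\delta H_j|\big),\qquad |\delta P_{kl}|\le C\sum_j\lambda^{|j-k|}|\delta H_j|\,t'_j\,t'_l .
\end{equation}
The constants so far do not depend on $\rho$.

\paragraph{Part (a).} Let $\theta\in\Theta$. At an ungated node, \eqref{eq:size} and \eqref{eq:spread} give $|H_k(q_\theta)-\Lambda_k|\le C\rho^{3/2}$ and $|u_k(q_\theta)|\le C\rho^2$. Hence $\Phi$ maps $\Theta$ into itself for small $\rho$. For $\theta,\theta'\in\Theta$, \eqref{eq:solve} gives
\[
|\delta\mu|_k\le C\|\theta-\theta'\|,\qquad |\delta P|_k\le C\rho\|\theta-\theta'\| .
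\]
By \eqref{eq:lipschitz}, $\|\Phi(\theta)-\Phi(\theta')\|\le C\rho\|\theta-\theta'\|\le\frac12\|\theta-\theta'\|$ for small $\rho$. Thus $\Phi$ has a unique fixed point $\theta^{[\infty]}$ in $\Theta$. The iterates stay in $\Theta$ by convexity, and step $i$ multiplies their distance to $\theta^{[\infty]}$ by at most $(1+\beta_i)/2$. This proves \eqref{eq:rate}.

On the compact set $\Theta$, we have $\KL{q_{\theta'}}{q_\theta}\le M\|\theta'-\theta\|^2$ for a finite $M$ that may depend on the problem. Whenever the trust-region constraint is active, therefore, $\varepsilon\le CM(1-\beta_i)^2$. Hence $\sup_i\beta_i<1$, and the product tends to zero.

\paragraph{Part (b).} Take $q=q^{[\infty]}$ and $q'=\qs$, which by Lemma~\ref{lem:stationary} has the ungated coefficients $\theta^\star$. Theorem~\ref{thm:accuracy}(a) gives $t'_j\le C\zeta_j$. Put $D_k=|\delta\mu|_k+|\delta P|_k/\rho$, and call $j$ \emph{bad} if $\zeta_j>\rho^2$.

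A node $j$ that is not bad is ungated and has $t'_j\le C\rho^2\le\rho$. There, \eqref{eq:lipschitz} gives $|\delta H_j|\le CD_j$ and $|\delta u_j|\le C\rho D_j$. At a bad node, \eqref{eq:size} gives $|\delta H_j|+|\delta u_j|\le C(1+\zeta_j)^C$. Insert these bounds in \eqref{eq:solve}, using $t'_l\le Ce^{\gamma|j-l|}\zeta_j$ and $e^\gamma\le\lambda^{-1/2}$. We obtain
\[
D_k\le C\sum_j\lambda^{|j-k|/2}\Big(\rho D_j+\rho^{-1}\mathbf{1}\{j\text{ bad}\}(1+\zeta_j)^C\Big).
\]
Fix a node $l$ and set $w_k=\lambda^{|k-l|/4}$, so that $w_k\le\lambda^{-|j-k|/4}w_j$. Multiplying by $w_k$ and maximizing over $k$ gives
\[
\max_kw_kD_k\le C\rho\max_kw_kD_k+C\rho^{-1}\max_{j\text{ bad}}w_j(1+\zeta_j)^C .
\]
We now fix $\rho$ so small that the first term on the right can be absorbed, and let constants depend on it from here on. If $\zeta_l\le1$, then $(1+\zeta_j)^C\le2^Ce^{C\gamma|j-l|}$. For small $\gamma$, this gives $D_l\le C\lambda^{r_l/8}$. If $\zeta_l>1$, then $r_l=0$, and \eqref{eq:global} follows from \eqref{eq:spread} and Theorem~\ref{thm:accuracy}(a).

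If there are no bad nodes, then all $D_k$ vanish and no node is gated. By \eqref{eq:lipschitz}, $\theta^{[\infty]}=\theta^\star$, so every maximizer equals $q^{[\infty]}$.

\paragraph{Part (c).} Take $q=q^{[i]}$ and $q'=\qs$, and use the notation $O_a$ of Appendix~\ref{app:accuracy}. We show by induction that
\begin{equation}
\label{eq:induction}
\delta\mu^{[i]}=O_{i+1},\qquad \delta P^{[i]}=O_{i+2},\qquad 0\le i\le3 .
\end{equation}
For $i=0$, this follows from $\mu^{[0]}=0$, $P^{[0]}=\sigma^2\Lambda^{-1}$, and \eqref{eq:moments}. Suppose that it holds for some $i\le2$. Then $t_j(q^{[i]})=O_1$. At ungated nodes, \eqref{eq:lipschitz} shows that $\theta^{[i+1]}=\Phi(\theta^{[i]})$ and $\theta^\star$ differ by $\delta H_j=O_{i+1}$ and $\delta u_j=O_{i+2}$. At gated nodes the differences are $O_0$ and $\zeta_j>\rho^2$, so the same orders hold. Since $t'_j=O_1$, \eqref{eq:solve} gives \eqref{eq:induction} for $i+1$.

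For a test function as in Theorem~\ref{thm:accuracy}(b), \eqref{eq:price} and \eqref{eq:induction} give $q^{[3]}(\varphi)-\qs(\varphi)=O_4$. Together with that theorem, this proves (c) when the envelope is at most one. When it exceeds one, use \eqref{eq:spread} and Theorem~\ref{thm:accuracy}(a). The exponents in the notation $O_a$ and the rate $\lambda$ do not depend on $\rho$, so $\gamma$ can be fixed before $\rho$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:pilot}}
\label{app:pilot}

For a ball $B=B_r(k)$, put $\mathcal{E}_B(x)=\sum_{j\in B_{r+1}(k)}|e_j(x)|^2$. Let $\ell$ be an integer depending only on $L$, to be chosen below. Call $x$ \emph{$\tau$-stable} if every ball $B$ of radius at most $2\ell$ satisfies
\[
\mathcal{E}_B(x)\le\tau^2+16\inf\{\mathcal{E}_B(x'):\ x'=x\text{ outside }B\}.
\]

\paragraph{Stable paths are accurate.} Let $x$ be $\tau$-stable, let $\xo$ be any path, and put $s_j=|x_j-\xo_j|^2$. Define $A_r$ and $W_r$ as in Appendix~\ref{app:stability}, with $\tau$ in place of $\sigma$. Compare $x$ with the path that equals $\xo$ on $B_r(k)$ and $x$ elsewhere. For $r\le2\ell$, this gives
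\[
\mathcal{E}_{B_r(k)}(x)\le CW_r+C(A_{r+2}-A_r).
\]
With \eqref{eq:localdetect}, we obtain \eqref{eq:hole} for $r\le2\ell$, with some $\kappa<1$ that does not depend on $\ell$. Iterating $\ell$ times yields
\begin{equation}
\label{eq:pilot}
s_k\le\kappa^\ell\sum_{j\in B_{2\ell}(k)}s_j+\ell\sum_{j\in B_{2\ell}(k)}(\tau^2+|\eo_j|^2).
\end{equation}
Choose $\ell$ with $\kappa^\ell L(1+2\ell)^L\le\frac14$. Summing \eqref{eq:pilot} over $k$ and using that the residuals are Lipschitz gives
\begin{equation}
\label{eq:total}
\sum_j|e_j(x)|^2\le C\Big(n\tau^2+\sum_j|\eo_j|^2\Big).
\end{equation}
Now let $\tau=\sigma$ and $M=\max_ks_k/\zeta_k(\xo)^2$. By \eqref{eq:pilot} and \eqref{eq:slow}, $M\le\frac14e^{4\gamma\ell}M+C$. If $e^{4\gamma\ell}\le2$, then $M\le C$. It follows that $|e_j(x)|\le C\zeta_j(\xo)$ for all $j$, and then $\zeta_k(x)\le C\zeta_k(\xo)$ by \eqref{eq:slow}.

\paragraph{Finding a stable path.} Suppose that $x'=x$ outside $B$ and $\mathcal{E}_B(x')\le\mathcal{E}_B(x)$. Assumption~\ref{asm:detect} gives $|x'-x|\le2L\,\mathcal{E}_B(x)^{1/2}$. The function $\mathcal{E}_B^{1/2}$ is $C$-Lipschitz, and $x_B$ has bounded dimension. A grid of mesh $c\,\mathcal{E}_B(x)^{1/2}$ with at most $C$ points therefore finds the infimum of $\mathcal{E}_B^{1/2}$ up to an error $\frac14\mathcal{E}_B(x)^{1/2}$. If stability fails at $B$, then $\mathcal{E}_B(x)>\tau^2$ and some grid point has $\mathcal{E}_B\le\frac14\mathcal{E}_B(x)$.

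Keep a queue that initially contains the ball $B_r(k)$ for every node $k$ and every $r\le2\ell$. Remove a ball $B$. If $\mathcal{E}_B(x)>\tau^2$ and some grid point has $\mathcal{E}_B\le\frac14\mathcal{E}_B(x)$, move to that point and re-queue the at most $C$ balls whose test is affected. Each move costs $C$ operations and lowers $\sum_j|e_j|^2$ by at least $\frac34\tau^2$. When the queue is empty, $x$ is $\tau$-stable.

Run this procedure for $\tau=2^i\sigma$, where $i$ decreases to $0$ from the least $i\ge0$ with $2^i\sigma\ge\bar e$. The first phase makes at most $4n/3$ moves. By \eqref{eq:total}, each later phase makes at most $C(n+\sigma^{-2}\sum_j|\eo_j|^2)$ moves, for every path $\xo$. The final path is $\sigma$-stable, and we take it as $\hat x$. \hfill$\square$

\section{Proofs of Corollaries~\ref{cor:random} and~\ref{cor:algorithm}}
\label{app:random}

Let $\xo$ be the true path. Given the past, the map $(x_k,y_k)\mapsto e_k$ has unit Jacobian. By Assumption~\ref{asm:noise}, $\eo_k/\sigma$ therefore has a density bounded by $e^{L-|w|^2/L}$. For $s\ge1$, a union bound gives
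\begin{equation}
\label{eq:tail}
\mathbb{P}\big(\zeta_k>(1+s)\sigma\big)\le C\sum_j\exp\{-cs^2e^{2\gamma|j-k|}\}\le Ce^{-cs^2}.
\end{equation}
Thus $\|\zeta_k\|_{L^p}\le C_p\sigma$, and Theorem~\ref{thm:accuracy} gives the $L^p$ bounds in Corollary~\ref{cor:random}. Since $m^\pi_k$ is the conditional mean, the excess risk equals $\E|m^\star_k-m^\pi_k|^2\le C\sigma^8$.

For the ELBO gap, put $\varphi_k=V_k-\frac12z^\top H_k(\qs)z-u_k(\qs)^\top z$. This function is regular by \eqref{eq:deriv} and \eqref{eq:moments}. By Lemma~\ref{lem:stationary}, $\log(\qs/\pi)=\sigma^{-2}\sum_k\varphi_k+\mathrm{const}$. Hence \eqref{eq:regular} gives
\[
\KL{\qs}{\pi}+\KL{\pi}{\qs}=\sigma^{-2}\sum_k\big(\qs(\varphi_k)-\pi(\varphi_k)\big)\le C\sigma^{-2}\sum_k\zeta_k^4(1+\zeta_k)^C .
\]
The expectation of the right-hand side is at most $Cn\sigma^2$. This proves Corollary~\ref{cor:random}.

For Corollary~\ref{cor:algorithm}, the true path shows that $\E\inf_x\sum_k|e_k(x)|^2\le Cn\sigma^2$. Put $\hat\zeta_k=\zeta_k(\hat x)$. By Proposition~\ref{prop:pilot} and \eqref{eq:tail}, we have $\|\hat\zeta_k\|_{L^p}\le C_p\sigma$ and $\mathbb{P}(\hat\zeta_j>\rho^2)\le Ce^{-c/\sigma^2}$. The claim about three sweeps follows from Theorem~\ref{thm:algorithm}(c). The claim about the unique maximizer follows from Theorem~\ref{thm:algorithm}(b) and a union bound over $j$. Finally, $e^{-cr_k}\le\sum_je^{-c|j-k|}\mathbf{1}\{\hat\zeta_j>\rho^2\}$, and the Cauchy--Schwarz inequality bounds the expectation of \eqref{eq:global} by $Ce^{-c/\sigma^2}$. \hfill$\square$

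\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\paragraph{Exact posterior.} Put $v=x_0/\sigma$ and $w=y/\sigma$. The posterior density of $v$ is proportional to
\[
\exp\Big\{-\frac{v^2}2-\frac{(w-a(\sigma v)/\sigma)^2}4\Big\}.
\]
For bounded $w$, its first two derivatives in $\sigma$ are bounded by a polynomial in $v$ times $e^{-v^2/2}$. We may therefore expand its moments in $\sigma$. At $\sigma=0$, the law is $\N(w/3,2/3)$. The first-order term of the negative exponent is $\sigma Q(v)$, where $Q(v)=(v^3-wv^2)/4$. By Gaussian integration by parts, with $\E_0$ the expectation at $\sigma=0$, the mean and third central moment of $v$ are
\[
\frac w3-\frac{2\sigma}3\,\E_0Q'+O(\sigma^2)=\frac w3+\sigma\Big(\frac{w^2}{18}-\frac13\Big)+O(\sigma^2),\qquad
-\sigma\Big(\frac23\Big)^3Q'''+O(\sigma^2)=-\frac{4\sigma}9+O(\sigma^2).
\]
This gives the formula for $m_0^\pi$.

\paragraph{Posterior mode.} At a stationary point, $x_1=(y+a(x_0))/2$, so $m=x_0$ solves $m=\frac12a'(m)(y-a(m))$. Since $0\le a'\le2$ and $ma(m)\ge0$, multiplying by $m$ shows that $|m|\le|y|$. Expanding gives $3m=y+m(y-m)-m^2/2+O(\sigma^3)$. Substituting $m=y/3+O(\sigma^2)$ on the right yields $3m=y+y^2/6+O(\sigma^3)$.

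\paragraph{Posterior linearization.} Let $\N(m,P)$ be the marginal of $x_0$ at a fixed point. Statistical linear regression replaces the dynamics by $x_1=\bar a+A(x_0-m)+\omega$, with $\omega\sim\N(0,\Omega)$ and
\[
\bar a=m+1-e^{-P/2}\cos m,\qquad A=1+e^{-P/2}\sin m,\qquad \sigma^2\le\Omega\le\sigma^2+CP^2 .
\]
The fixed-point equations are
\[
m=\frac{\sigma^2A}{\sigma^2+\Omega}\,(y-\bar a),\qquad \frac1P=\frac1{\sigma^2}+\frac{A^2}{\sigma^2+\Omega}.
\]
Thus $P\le\sigma^2$ and $|\bar a-a(m)|\le\sigma^2/2$. The factor in front of $y-\bar a$ lies in $[0,1]$, so as before $|m|\le|y|+\sigma^2/2$. It follows that $P=\frac23\sigma^2+O(\sigma^3)$ and
\[
3m=y+m(y-m)-\tfrac12(m^2+P)+O(\sigma^3)=y+\frac{y^2}6-\frac{\sigma^2}3+O(\sigma^3).
\]

\paragraph{Arbitrary Gaussians.} Let $X=x_0-m_0^\pi$. Then $\pi(X)=0$ and $\pi(\sin X)=-\pi(X^3)/6+O(\sigma^5)=\frac2{27}\sigma^4+O(\sigma^5)$. Every Gaussian $q$ satisfies $|q(\sin X)|\le|q(X)|$. Hence
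\[
|\pi(\sin X)|\le|\pi(\sin X)-q(\sin X)|+|q(X)-\pi(X)| ,
\]
and one of the two errors is at least $\sigma^4/27-O(\sigma^5)$.

\paragraph{Affine estimates.} The density of $w$ is bounded below on $[-1,1]$, uniformly in $\sigma$. The function $w^2/18$ has positive distance from the affine functions in $L^2([-1,1])$. The expansion of $m_0^\pi$ now gives the lower bound $c\sigma^2$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:failure}}
\label{app:failure}

\paragraph{Exact law.} Let $\Psi$ be the standard normal tail function, and put $p_k=\pi(x_k>0.8)$. We have $a\le0.1$ on $(-\infty,0.8]$ and $a\le1$ everywhere. Therefore
\[
p_{k+1}\le\big(1-\Psi(0.2/\sigma)\big)p_k+\Psi(0.7/\sigma),\qquad p_0=\Psi(0.8/\sigma).
\]
By induction, $p_k\le\Psi(0.7/\sigma)/\Psi(0.2/\sigma)$, which is at most $\sigma^2/2$ for small $\sigma$. Moreover,
\[
\pi(x_{k+1}^2)=\pi\big(a(x_k)^2\big)+\sigma^2\le\tfrac14\pi(x_k^2)+p_k+\sigma^2 .
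\]
A second induction gives $\pi(x_k^2)\le2\sigma^2$.

\paragraph{Cost of the flat well.} Since $a$ is bounded, the free energy is coercive and a maximizer exists. Let $q$ be a Gauss--Markov law with marginals $\N(m_k,P_k)$ and conditionals $x_{k+1}\mid x_k\sim\N(F_kx_k+d_k,\Sigma_{k+1})$, and put $\Sigma_0=P_0$. With $\psi(s)=(s-1-\log s)/2$, the chain rule gives
\begin{equation}
\label{eq:chain}
\KL{q}{\pi}=\frac{m_0^2}{2\sigma^2}+\sum_{k=0}^T\psi(\Sigma_k/\sigma^2)+\frac1{2\sigma^2}\sum_{k=0}^{T-1}q\big(|a(x_k)-F_kx_k-d_k|^2\big).
\end{equation}
Take the $x_k$ independent with law $\N(1,\sigma^2)$. Then $q(|a(x_k)-1|^2)\le\Psi(0.1/\sigma)$. Every maximizer consequently satisfies
\begin{equation}
\label{eq:competitor}
\KL{\qs}{\pi}\le\frac{1+Te^{-c/\sigma^2}}{2\sigma^2}.
\end{equation}

\paragraph{Cost of the curved well.} Let $R(m,P)$ be the mean squared error of the best affine approximation to $a$ under $\N(m,P)$. We claim that
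\[
R(m,P)\ge c\min(P^2,1)\qquad\text{for }|m|\le0.05 .
\]
Bessel's inequality for the second Hermite polynomial gives $R\ge\frac12P^2(\E a'')^2$, and $\E a''\to2$ uniformly in such $m$ as $P\to0$. For all $P>0$, the function $R$ is continuous and positive. As $P\to\infty$, it converges uniformly in such $m$ to the corresponding error for a step function, which is positive. The claim follows by compactness.

Now take $k<T$ with $|m_k^\star|\le0.05$. If $\Sigma_k<\sigma^2/2$, the $k$th term of the first sum in \eqref{eq:chain} is at least $\psi(1/2)>0$. Otherwise $P_k\ge\Sigma_k\ge\sigma^2/2$, and the $k$th term of the second sum contributes at least $c\sigma^2$. Each such $k$ therefore costs at least $c\sigma^2$, and \eqref{eq:competitor} bounds their number as stated. The last claim follows because $|m_k^\pi|\le\sqrt2\,\sigma\le0.01$ for small $\sigma$. \hfill$\square$

\end{document}
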